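\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\DPS}{\mathcal{B}_k^{PPT}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\E}{\mathbf{E}}

\title[Quartic typical convergence of the DPS hierarchy]{Quartic typical convergence of the Doherty--Parrilo--Spedalieri hierarchy on unbalanced bipartite systems}
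\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k^{\text{th}}$ Doherty--Parrilo--Spedalieri test asks whether a state on $\C^n\otimes\C^d$ has a Bose-symmetric extension to $k$ copies of $\C^d$ with positive partial transposes (PPT). Its worst-case error decays as $k^{-2}$. We determine its typical error when the system which is not extended is large. Let $d\geq 21$ and $Cd\leq k\leq e^d$, with $C$ a universal constant. As $n\to\infty$, the mean width of the set of accepted states exceeds that of the set of separable states by a relative amount of order exactly $(d/k)^4$, against $d/k$ without the PPT constraint. The upper bound already holds for $n\geq d(k/d)^7$, and both bounds extend to $k>e^d$ up to logarithmic factors. For $Cd\leq k\leq e^d$ and $n\to\infty$ the test is moreover optimal, up to a constant factor in the error, among all semidefinite relaxations of the same size in which $\C^n$ is a spectator. The same exponent governs random-induced states: for $Cd\leq k\leq d^{9/8}/C$ and $n\to\infty$, the environment dimensions at which they are entangled but undetected form a window of relative width of order $(d/k)^4$, located at $nd^2/4$.
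\end{abstract}

\maketitle

\section{Introduction}

The symmetric extension tests of Doherty, Parrilo and Spedalieri (DPS) \cite{DPS} are the standard way of approximating the set of separable states by semidefinite programs (SDPs). They come in several versions. Throughout the paper, $\A=\C^n$ and $\B=\C^d$ with $d\geq2$, and $\mathcal{S}$ is the set of separable states on $\A\otimes\B$.

\begin{definition}
A state on $\A\otimes\B$ belongs to $\mathcal{E}_k$ if it is the marginal of a state $\sigma$ on $\A\otimes\B^{\otimes k}$ which commutes with the permutations of the copies of $\B$. It belongs to $\mathcal{B}_k$ if $\sigma$ can be chosen with support in $\A\otimes\Sym^k(\B)$. It belongs to $\DPS$ if such a $\sigma$ can in addition be chosen PPT across every cut.
\end{definition}

We have $\mathcal{S}\subset\DPS\subset\mathcal{B}_k\subset\mathcal{E}_k$, and the three sequences converge to $\mathcal{S}$. Their worst-case behaviour is understood. Navascu\'es, Owari and Plenio \cite{NOP} bounded the error by $O(d/k)$ for $\mathcal{B}_k$ and by $O(d^2/k^2)$ for $\DPS$ (see also Fang and Fawzi \cite{FF}). The first exponent of $k$ is sharp, and Zeiss and Berta \cite{ZB} recently showed that so is the second, whenever PPT entangled states exist.

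These exponents do not account for the practical value of the PPT constraint. At fixed $d$, the SDP for $\mathcal{B}_k$ uses matrices of size of order $nk^{d-1}$, and a single balanced partial transposition raises this to $nk^{2(d-1)}$. With matrices of size $nD$, both tests therefore have a worst-case error of order $D^{-1/(d-1)}$.

Lancien \cite{Lancien} proposed to assess the tests on typical inputs instead, by means of two quantities: the mean width $w$ of the accepted set, and the environment dimension up to which random-induced states are rejected. For fixed $k$ and large $d$ she computed the first and bounded the second for $\mathcal{E}_k$. She also considered the regime where $d$ is fixed and $n\to\infty$. This is a natural one for these tests, since the matrices in the SDP grow only linearly with $n$. Regarding PPT extensions, the gain in mean width stated in \cite[Section 4]{Lancien} is a constant factor, and she points out that it leaves the observed speed-up unexplained.

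We show that on unbalanced systems the PPT constraint, together with Bose symmetry, multiplies the typical convergence exponent by four. At equal SDP size it squares the error. For a set of states $K\supset\mathcal{S}$, define its \emph{excess} as
\[ \Delta(K)=\frac{w(K)}{w(\mathcal{S})}-1 . \]
The main result, Theorem \ref{th:width} in Section \ref{section:width}, implies that for $d\geq21$, $Cd\leq k\leq e^d$ and $n$ large enough in terms of $d$ and $k$,
\begin{equation}\label{eq:main}
c\left(\frac dk\right)^4\leq\Delta\big(\DPS\big)\leq C\left(\frac dk\right)^4 ,
\end{equation}
where $c,C>0$ are universal. For each fixed $d\geq21$ it also identifies the exponent $4$ in the limit $n\to\infty$ followed by $k\to\infty$. As far as we know, the best earlier upper bound was $O(d^2/k^2)$, inherited from the worst case.

In Section \ref{section:comparison} we prove that the lower bound in \eqref{eq:main} holds for every SDP relaxation of the same size whose constraints act trivially on $\A$ (Theorem \ref{th:optimal}). Section \ref{section:states} turns to random-induced states. For $Cd\leq k\leq cd^{9/8}$ and $n\to\infty$, it locates the detection threshold of $\DPS$ at a relative distance of order $(d/k)^4$ below the separability threshold (Theorem \ref{th:states}). The random matrix tools are set up in Section \ref{section:model}, open questions are listed in Section \ref{section:misc}, and two technical proofs are deferred to the appendices. Table \ref{table} gives a summary.

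\begin{table}[h]
\caption{Orders of magnitude of the error. The last two columns are for $d\geq21$, $Cd\leq k\leq e^d$ and $n\to\infty$, and $nD$ is the size of the SDP.}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & worst case, fixed dimensions & excess & excess in terms of $D$\\ \hline
$\mathcal{B}_k$ & $k^{-1}$ & $d/k$ & $D^{-1/d}$\\ \hline
$\DPS$ & $k^{-2}$ & $(d/k)^4$ & $D^{-2/d}$\\ \hline
\end{tabular}
\end{table}

A rate $k^{-4}$ also appears in \cite{ZB}, as the worst-case rate of the two-sided hierarchy. That hierarchy takes $k$ copies of $\A$ as well, so its size grows like $n^k$, and the constants there depend on $n$. Average-case errors of the sum-of-squares hierarchy for scalar forms on the sphere are studied in \cite{Avg}. Worst-case lower bounds on the size of general SDPs for separability are proved in \cite{HNW,GHR}. Our upper bound uses the polynomial kernel method of \cite{NOP,FF}, but applies it to a Chebyshev polynomial of the observable rather than to the observable. Our lower bound uses a truncated orthogonal expansion, in the spirit of pseudo-calibration \cite{BHKKMP}. Its positivity is proved by a dimension count in Fock space.

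\subsection*{Notation}
The letters $c,C$ denote positive universal constants, which may change from line to line. We write $\|\cdot\|$ for the operator norm of an operator and the Euclidean norm of a vector, and $M_d$ for the $d\times d$ matrices, with matrix units $E_{\alpha\beta}$. The support function of $K$ is $h_K(M)=\sup_{\rho\in K}\tr(M\rho)$. Up to a factor independent of $K$, the mean width $w(K)$ equals $\E h_K(G)$, where $G$ is a GUE matrix on $\A\otimes\B$ with entries of variance $1$.

For a unit vector $y\in\B$ we set $Y=|y\rangle\langle y|$, and $\mathrm{d}y$ is the uniform probability measure. For $M$ on $\A\otimes\B$ and $Z\in M_d$ we set $M(Z)=\tr_\B[M(\Id\otimes Z)]$. Thus $h_{\mathcal S}(M)=\max_y\lambda_{\max}(M(Y))$. A scalar, vector or operator valued function of $y$ has \emph{degree at most $m$} if it is a polynomial of degree at most $m$ in the entries of $Y$. The scalar ones form a space $V_m$ of dimension $\delta_m^2$, where
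\[ \delta_m=\dim\Sym^m(\B)=\binom{m+d-1}{m}\geq\left(\frac md\right)^{d-1}. \]
The orthogonal projection of $L^2(\mathrm{d}y)$ onto $V_m$ is $\Pi_m$. Like all operators on functions of $y$, it acts entrywise on vector and operator valued functions. A continuous function $\mu$ with values in the Hermitian operators on $\A$ is \emph{positive to order $m$} if $\int\langle f(y),\mu(y)f(y)\rangle\dd y\geq0$ for every $\A$-valued $f$ of degree at most $m$.

\subsection*{Preliminary technical lemma}
We only need the easy directions of the duality between PPT extensions and sums of squares \cite{DPS,FF}.

\begin{lemma}\label{lemma:duality}
\emph{(i)} If $x\,\Id-M(Y)$ is a sum, or an integral, of functions $Q(y)^*Q(y)$ with $Q$ of degree at most $\lfloor k/2\rfloor$, then $h_{\DPS}(M)\leq x$.

\emph{(ii)} If $\mu$ is positive to order $k$, then $\int\mu(y)\otimes Y\dd y$ is a non-negative multiple of an element of $\DPS$.
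\end{lemma}

\begin{proof}
(i) Let $m=\lfloor k/2\rfloor$, let $\rho\in\DPS$, and let $\sigma$ be its extension, reduced to $2m$ copies. A matrix valued $F$ of degree at most $2m$ can be written as $F(y)=\langle y^{\otimes2m}|\widehat F|y^{\otimes 2m}\rangle$. The compression of $\widehat F$ to $\A\otimes\Sym^{2m}(\B)$ is determined by $F$, so $\mathcal L(F)=\tr(\sigma\widehat F)$ is a well-defined linear form. It satisfies $\mathcal L(x\,\Id-M(Y))=x-\tr(M\rho)$. If $Q$ has degree at most $m$, then $Q(y)=T(\Id\otimes|y^{\otimes m}\otimes\bar y^{\otimes m}\rangle)$ for some matrix $T$. Hence $\mathcal L(Q^*Q)=\tr(\sigma^\Gamma T^*T)\geq0$, where $\Gamma$ transposes the last $m$ copies.

(ii) The operator $\int\mu(y)\otimes Y^{\otimes k}\dd y$ is supported on $\A\otimes\Sym^k(\B)$. Transposing any set of copies of $\B$, possibly empty, gives $\int\mu(y)\otimes R(y)\dd y$, where $R(y)$ is a projection of degree at most $k$. This is positive, because $\mu\otimes R=(\Id\otimes R)(\mu\otimes\Id)(\Id\otimes R)$.
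\end{proof}

Part (i) uses a single balanced cut. Hence all our results on $\DPS$ also hold for the hierarchy of \cite{NOP}, where only that cut is imposed on the Bose-symmetric extension.

\section{Preliminaries on GUE and Wishart matrices on an unbalanced system}\label{section:model}

\subsection{The limit model}
A parameter $b\in[0,1]$ lets us treat both ensembles together. For $b=0$, let $X_n=G/\sqrt n$. For $b>0$, let $X_n=(W/s-\Id)/b$, where $W$ is an $(nd,s)$-Wishart matrix and $s/n\to b^{-2}$.

Let $\mathcal F=\C\Omega\oplus\bigoplus_{j\geq1}M_d^{\otimes j}$ be the full Fock space over $M_d$ with its Hilbert--Schmidt product, and let $\tau$ be the vacuum state. For $Z\in M_d$, let $\ell(Z)$ be the left creation operator and $a(Z)=\ell(Z^*)^*$. Let $\Lambda(Z)$ multiply the first tensor factor on the right by $Z$, with $\Lambda(Z)\Omega=0$. Set
\[ X(Z)=\ell(Z)+a(Z)+b\Lambda(Z). \]
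The law of $X(Y)$ is the semicircular or standardized Mar\v{c}enko--Pastur law
\[ \mathrm{d}\nu_b(t)=\frac{\sqrt{4-(t-b)^2}}{2\pi(1+bt)}\,\mathbf 1_{[b-2,b+2]}(t)\dd t . \]
Its orthonormal polynomials are given by $P_0=1$, $P_1=t$ and $P_{j+1}=(t-b)P_j-P_{j-1}$. Equivalently, $P_j(t)=U_j(t-b)+bU_{j-1}(t-b)$, where $U_j(2\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$. In particular
\begin{equation}\label{eq:growth}
|P_j(t)|\leq(2j+1)e^{j\sqrt\e}\quad\text{whenever}\quad|t-b|\leq2+\e,\ \e\geq0 .
\end{equation}

The Wick map $\omega$ is the linear map from tensors to non-commutative polynomials defined by $\omega(\Omega)=1$, $\omega(Z)=X(Z)$ and
\[ \omega(Z_1\otimes Z_2\otimes\xi)=X(Z_1)\,\omega(Z_2\otimes\xi)-b\,\omega(Z_2Z_1\otimes\xi)-\tr(Z_1Z_2)\,\omega(\xi). \]
It satisfies $\omega(\xi)\Omega=\xi$ and $\omega(Y^{\otimes j})=P_j(X(Y))$. The last identity is formal, so it remains true if $X$ is replaced by any $M$. The following inequality is due to Bo\.zejko \cite{Bozejko} for $b=0$.

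\begin{lemma}\label{lemma:wick}
For $\xi\in M_d^{\otimes j}$, we have $\|\omega(\xi)\|\leq(2j+1)\|\xi\|$.
\end{lemma}

\begin{proof}
We have $a(Z)\ell(Z')=\tr(ZZ')$, $\Lambda(Z)\ell(Z')=\ell(Z'Z)$, $a(Z)\Lambda(Z')=a(Z'Z)$ and $\Lambda(Z)\Lambda(Z')=\Lambda(Z'Z)$. Writing $\ell_i=\ell(Z_i)$ and so on, induction on $j$ gives
\[ \omega(Z_1\otimes\cdots\otimes Z_j)=\sum_{i=0}^j\ell_1\cdots\ell_i\,a_{i+1}\cdots a_j+b\sum_{i=1}^j\ell_1\cdots\ell_{i-1}\Lambda_i\,a_{i+1}\cdots a_j . \]
Note that $\Lambda(E_{\alpha\beta})=\sum_\gamma\ell(E_{\gamma\beta})\ell(E_{\gamma\alpha})^*$. So each of the $2j+1$ products, extended linearly to $\xi$, is obtained by arranging the coordinates of $\xi$ into a matrix and tensoring with an identity. Its norm is at most $\|\xi\|$.
\end{proof}

\begin{lemma}\label{lemma:strong}
Fix $d$ and $b$. Almost surely, for every self-adjoint polynomial with matrix coefficients in the $X_n(Z)$, the normalized trace and the extreme eigenvalues converge to the trace and the extreme points of the spectrum of the same polynomial in the $X(Z)$. The convergence is uniform on bounded subsets of finite-dimensional spaces of polynomials.
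\end{lemma}

\begin{proof}
The matrix $X_n$ is unitarily invariant, and its spectral distribution converges without outliers. By the theorem of Collins and Male \cite{CM}, which builds on \cite{HT}, it is strongly asymptotically free from $\Id\otimes M_d$. This means that traces and norms of polynomials converge to those in the reduced free product. The limit of $X_n$ is centered and has free cumulants $d^{j-1}b^{j-2}$ for $j\geq2$. By \cite[Lecture 14]{NS}, the limits of $X_n(Z_1),\ldots,X_n(Z_j)$ then have joint cumulant $b^{j-2}\tr(Z_j\cdots Z_1)$. By \cite[Lecture 13]{NS}, so do $X(Z_1),\ldots,X(Z_j)$. Thus $\tau$ is a trace on the algebra of the $X(Z)$, and it is faithful because $\Omega$ is cyclic. This identifies the limit. Uniformity follows from linearity and compactness.
\end{proof}

In particular $h_{\mathcal S}(X_n)\to2+b$. For $b=0$ the variables $|h_K(X_n)|\leq\|X_n\|$ are uniformly integrable, so almost sure asymptotic bounds on support functions pass to mean widths.

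\subsection{An operator-norm estimate}
From now on, unless otherwise stated, $k\geq C_0d$ with $C_0$ a large universal constant. We set
\[ \varkappa=1+\frac{\ln k}{d},\qquad L=\left\lfloor\frac k{600}\right\rfloor,\qquad p=\text{the largest even integer}\leq\frac{c_0k^2}{\varkappa d^2},\qquad c_0=10^{-10}. \]
Since $\varkappa\leq k/d$, we have $p\geq c_0k^2/(2\varkappa d^2)\geq2$. For an operator $T$ on functions of $y$ which commutes with the unitary group, put
\[ |T|=\max_{0\leq j\leq p}\big\|T[Y^{\otimes j}](y)\big\| , \]
where the norm is that of $\mathcal F$. This does not depend on $y$. The next lemma is proved in Appendix \ref{appendix:harmonic}.

\begin{lemma}\label{lemma:kernel}
There is a real polynomial $g$ of degree at most $\lfloor k/2\rfloor$ such that the operator
\[ \mathsf KF(y)=\int g\big(1-|\langle y,z\rangle|^2\big)^2F(z)\dd z \]
fixes the constants, is invertible on $V_{2L}$, and satisfies $\sup_y\|\mathsf K^{-1}F(y)\|\leq k^{3d}\sup_y\|F(y)\|$ for every operator valued $F$ of degree at most $2L$. Moreover
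\[ |\mathsf K^{-1}\Pi_L|\leq3\qquad\text{and}\qquad|\id-\Pi_L|\leq k^{-100d}. \]
\end{lemma}

For $M$ Hermitian on $\A\otimes\B$, or $M=X$, let $\Xi(M)$ be the smallest number $\Xi\geq1$ such that
\begin{equation}\label{eq:Xi}
\sup_y\big\|T[P_j(M(Y))](y)\big\|\leq\Xi\,(2j+1)\,|T|\quad\text{for all }j\leq p\text{ and }T\in\{\id,\ \id-\Pi_L,\ \mathsf K^{-1}\Pi_L\}.
\end{equation}

\begin{proposition}\label{prop:Xi}
We have $\Xi(X)=1$, and $\Xi(X_n)\to1$ almost surely. If $b=0$ and $n\geq d(k/d)^7$, then $\E\Xi(X_n)^2\leq C$.
\end{proposition}

\begin{proof}
By linearity, $T[P_j(X(Y))]=\omega(T[Y^{\otimes j}])$. The first two claims thus follow from Lemmas \ref{lemma:wick} and \ref{lemma:strong}. The third is proved in Appendix \ref{appendix:finite}.
\end{proof}

\section{Mean width of the set of states with a PPT symmetric extension}\label{section:width}

\subsection{Extensions without the PPT constraint}
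We first record the value against which the gain is to be measured.

\begin{proposition}\label{prop:noPPT}
For all $d\geq2$ and $k\geq1$, both $\Delta(\mathcal E_k)$ and $\Delta(\mathcal B_k)$ tend to $\sqrt{1+(d-1)/k}-1$ as $n\to\infty$.
\end{proposition}

\begin{proof}
As in \cite[Lemma 1.3]{Lancien}, $h_{\mathcal E_k}(M)$ is the top eigenvalue of $\frac1k\sum_iM_{\A\B_i}$. For $h_{\mathcal B_k}(M)$ one restricts this operator to $\A\otimes\Sym^k(\B)$. For $M=X_n$ and $b=0$, the limit operator is $T+T^*$, where $T=\frac1k\sum_{\alpha,\beta,i}\ell(E_{\beta\alpha})\otimes(E_{\alpha\beta})_{\B_i}$. If $F_{ij}$ swaps $\B_i$ and $\B_j$, then
\[ T^*T=\frac1{k^2}\Big(kd+\sum_{i\neq j}F_{ij}\Big)\leq1+\frac{d-1}k . \]
Equality holds on the invariant subspace $\mathcal F\otimes\Sym^k(\B)$, on which $T$ is therefore a scalar multiple of a shift. So both support functions tend to $2\sqrt{1+(d-1)/k}$.
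\end{proof}

The constant left undetermined in \cite[Theorem 8.2]{Lancien} is thus $\sqrt{1+(k-1)/d}$.

\subsection{The upper bound}
Beyond the edge $2+b$, the polynomial $P_p$ grows on the scale $p^{-2}$. A certificate that $P_p(M(Y))$ is bounded, even by a constant multiple of its true norm, therefore locates the edge with precision $O(p^{-2})$.

\begin{proposition}\label{prop:upper}
For every $b\in[0,1]$ and every Hermitian $M$ on $\A\otimes\B$,
\[ h_{\DPS}(M)\leq2+b+\frac{64\,\Xi(M)^2}{p^2}. \]
\end{proposition}

\begin{proof}
Let $\Xi=\Xi(M)$, $\widetilde P=P_p/P_p(2+b)$ and $\eta=6/(p^2-1)\leq8/p^2$. Note that $P_p(2+b)=p+1+bp$. We claim that
\[ f(t)=2+b-t+\eta\big(1+\widetilde P(t)\big) \]
is non-negative on $\R$. On $[b-2,b+2]$ we have $|\widetilde P|\leq1$. To the left of this interval $\widetilde P\geq0$, since $p$ is even and all zeros lie in the interval. To the right $\widetilde P$ is convex, and $\widetilde P'(2+b)\geq1/\eta$ because $U_j'(2)/U_j(2)=j(j+2)/6$. The claim follows.

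Hence $f=|q|^2$ on $\R$ for a complex polynomial $q=\sum_{j\leq p/2}q_jP_j$. We have $\sum|q_j|^2=\int f\dd\nu_b\leq5$, so that $\sum|q_j|(2j+1)\leq k^3$. Set
\[ Q=\Pi_L\big[q(M(Y))\big],\qquad S=\Pi_L\big[\widetilde P(M(Y))\big], \]
and define the Hermitian function $E$ by
\[ (2+b+\eta)\,\Id-M(Y)=Q^*Q-\eta S+E . \]
This identity shows that $E$ has degree at most $2L$. Without the two projections $\Pi_L$ it would hold with $E=0$. By \eqref{eq:Xi} and Lemma \ref{lemma:kernel}, for all $y$,
\[ \|q(M(Y))\|\leq\Xi k^3,\qquad\|q(M(Y))-Q\|\leq\Xi k^{3-100d},\qquad\|\widetilde P(M(Y))-S\|\leq2\Xi k^{-100d}. \]
Therefore $\|E\|\leq\Xi^2k^{-90d}$, and $\|\mathsf K^{-1}E\|\leq\Xi^2k^{-87d}\leq\eta\Xi^2$. Again by \eqref{eq:Xi}, $\|\mathsf K^{-1}S\|\leq6\Xi$. So $F=\mathsf K^{-1}(7\eta\Xi^2\,\Id-\eta S+E)$ is pointwise positive, and
\[ (2+b+\eta+7\eta\Xi^2)\,\Id-M(Y)=Q(y)^*Q(y)+\int g\big(1-|\langle y,z\rangle|^2\big)^2F(z)\dd z . \]
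Lemma \ref{lemma:duality}(i) concludes the proof.
\end{proof}

\subsection{The lower bound}
We now construct an extension under which $X(Y)$ appears to take a value outside its spectrum. For an integer $r\geq d$, set
\begin{equation}\label{eq:Phi}
\e=\left(\frac d{2r}\right)^2,\qquad x=2+b+\e,\qquad\Phi(t)=\sum_{j=0}^{2r}P_j(x)P_j(t).
\end{equation}
Then $\int\Phi f\dd\nu_b=f(x)$ for every polynomial $f$ of degree at most $2r$. By \eqref{eq:growth} and Lemma \ref{lemma:wick}, $\|\Phi(X(Y))\|\leq75r^3e^d$. The operator $\Phi(X(Y))$ is far from positive, but a small space of test functions can hardly see its negative part.

\begin{proposition}\label{prop:lower}
Let $y\mapsto Q(y)$ be a measurable matrix valued function with $0\leq Q(y)\leq R\,\Id$ and $\int Q\dd y\leq\Id$. Then
\[ \int\Phi(X(Y))\otimes Q(y)\dd y\geq-150\,r^3e^d\sqrt R\left(\frac dr\right)^{(d-1)/2}. \]
\end{proposition}

\begin{proof}
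Fix $y$, and write $\ell=\ell(Y)$, $\Lambda=\Lambda(Y)$ and $\Phi_y=\Phi(X(Y))$. Let $N_y=\ell^r\ell^{*r}$ be the projection onto the tensors beginning with $Y^{\otimes r}$. We first show that
\begin{equation}\label{eq:compress}
(1-N_y)\,\Phi_y\,(1-N_y)\geq0 .
\end{equation}
The operator $\ell$ is an isometry, $\Lambda$ is a projection, and $\Lambda\ell=\ell$. So $\ker\ell^*$ has an orthonormal basis of eigenvectors $v$ of $\Lambda$. The chains $(\ell^jv)_{j\geq0}$ span mutually orthogonal invariant subspaces of $X(Y)$. On each of them, $X(Y)$ is a Jacobi matrix with off-diagonal entries $1$. Its diagonal is $(0,b,b,\ldots)$ if $\Lambda v=0$, and $(b,b,b,\ldots)$ if $\Lambda v=v$. The spectral measure of $v$ is $\nu_b$ in the first case and $(1+bt)\nu_b$ in the second.

The range of $1-N_y$ is the orthogonal sum over $v$ of the spaces $\{f(X(Y))v:\deg f<r\}$. On such a vector, the quadratic form of $\Phi_y$ equals $|f(x)|^2$ or $(1+bx)|f(x)|^2$, by the reproducing property of $\Phi$. This proves \eqref{eq:compress}.

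Next, $\int N_y\dd y$ has the same norm as the Gram operator of the vectors $Y^{\otimes r}$, which is the integral operator with kernel $|\langle y,z\rangle|^{2r}$. This kernel is non-negative and its integral in either variable is $1/\delta_r$. So the norm is $1/\delta_r$. Given a unit vector $\psi$, put $\psi_y=(1\otimes Q(y)^{1/2})\psi$. Then
\[ \int\|\psi_y\|^2\dd y\leq1,\qquad\int\|N_y\psi_y\|^2\dd y\leq\frac R{\delta_r}. \]
By \eqref{eq:compress}, $\langle\psi_y,\Phi_y\psi_y\rangle\geq-2\|\Phi_y\|\,\|\psi_y\|\,\|N_y\psi_y\|$. Integrate, and use the Cauchy--Schwarz inequality and $\delta_r\geq(r/d)^{d-1}$.
\end{proof}

\begin{corollary}\label{cor:order}
Let $d\geq21$, $A\geq36$, $r=\lceil Ak^2/d\rceil$ and $\eta=151\,r^3e^d(36/A)^{(d-1)/2}$. Almost surely, for $n$ large enough, $\Phi(X_n(Y))+\eta\,\Id$ is positive to order $2k$.
\end{corollary}

\begin{proof}
Take $Q=(f_if_j)_{i,j}$, where $(f_i)$ is a real orthonormal basis of $V_{2k}$. Then $\int Q\dd y=\Id$. By unitary invariance, $\|Q(y)\|=\sum_if_i(y)^2=\delta_{2k}^2\leq(6k/d)^{2(d-1)}$. Apply Proposition \ref{prop:lower} and Lemma \ref{lemma:strong}.
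\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:width}
There are universal constants $c,C>0$ such that the following holds for all $d\geq2$ and $k\geq Cd$, with $\varkappa=1+(\ln k)/d$.
\begin{enumerate}
\item[(i)] If $n\geq d(k/d)^7$, then $\Delta(\DPS)\leq C\varkappa^2(d/k)^4$.
\item[(ii)] If $d\geq21$, then $\liminf_{n\to\infty}\Delta(\DPS)\geq c\varkappa^{-2}(d/k)^4$.
\end{enumerate}
\end{theorem}

Since $\varkappa\leq2$ for $k\leq e^d$, this contains \eqref{eq:main}.

\begin{proof}
Let $b=0$.

(i) Propositions \ref{prop:Xi} and \ref{prop:upper} give $\E h_{\DPS}(X_n)\leq2+C/p^2$. For fixed $y$, $X_n(Y)$ is a normalized GUE matrix of size $n$, so $\E h_{\mathcal S}(X_n)\geq2-Cn^{-2/3}$ by \cite{LR}. Both $p^{-2}$ and $n^{-2/3}$ are at most $C\varkappa^2(d/k)^4$.

(ii) Apply Corollary \ref{cor:order} with $A=A_0\varkappa$, where $A_0$ is a universal constant. Since $r/p\leq4A\varkappa d/c_0$ and $d\geq21$,
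\[ \frac\eta{p^5\e}\leq C^dA_0^{5-(d-1)/2}\varkappa^{10-(d-1)/2}\leq\big(CA_0^{-1/5}\big)^d\leq\frac1{704} \]
for $A_0$ large enough. We also have $p\leq r$ and $\e\leq p^{-2}$. Taking $C_0\geq A_0$ ensures $r\leq k^4$.

The added constant $\eta$ need not be small when $k$ is very large, so we reweight towards the spectral edge. Let
\[ q=\sum_{j=1}^p\sin\Big(\frac{j\pi}{p+1}\Big)P_{j-1}. \]
Its coefficients form the top eigenvector of the $p\times p$ Jacobi matrix of $\nu_0$, with eigenvalue $2\cos(\pi/(p+1))$. Hence
\[ \int q^2\dd\nu_0\leq p,\qquad\int(2-t)q^2\dd\nu_0\leq\frac{\pi^2}p,\qquad q(x)\geq q(2)=\frac{p+1}2\cot\frac\pi{2(p+1)}\geq\frac{p^2}4 . \]
By the reproducing property of $\Phi$, it follows that
\begin{equation}\label{eq:gain}
\int\Big(t-2-\frac\e2\Big)q^2\,(\Phi+\eta)\dd\nu_0\geq\frac{p^4\e}{32}-\frac{11\eta}p\geq\frac{p^4\e}{64}\geq k^{-8}.
\end{equation}

Let $Q_n=\Pi_L[q(X_n(Y))]$ and $\mu_n=Q_n(\Phi(X_n(Y))+\eta\,\Id)Q_n$. As $Q_n$ is Hermitian of degree at most $L\leq k$, the function $\mu_n$ is eventually positive to order $k$. So $\rho_n=\int\mu_n(y)\otimes Y\dd y$ lies in the cone generated by $\DPS$. By Lemma \ref{lemma:strong},
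\[ \frac1n\tr\Big[\Big(X_n-2-\frac\e2\Big)\rho_n\Big]\longrightarrow\int\tau\Big[\Big(X(Y)-2-\frac\e2\Big)Q\,\big(\Phi(X(Y))+\eta\big)\,Q\Big]\dd y , \]
where $Q=\Pi_L[q(X(Y))]$. Since $\Xi(X)=1$, we have $\|q(X(Y))\|\leq k^4$ and $\|q(X(Y))-Q\|\leq k^{4-100d}$. Also $\|\Phi(X(Y))+\eta\|\leq k^{2d}$. So the limit differs from the left-hand side of \eqref{eq:gain} by at most $k^{-90d}$, and is positive. Thus eventually $\rho_n\neq0$ and $h_{\DPS}(X_n)\geq2+\e/2$. Finally, $\e\geq c\varkappa^{-2}(d/k)^4$.
\end{proof}

\section{Discussion and comparison with other semidefinite relaxations}\label{section:comparison}

The exponent $4$ is a product of two factors $2$. Resolving the spectral edge with precision $\e$ takes a polynomial of degree $p\approx\e^{-1/2}$ in $X(Y)$. For a general observable, such a polynomial varies with $y$ on the angular scale $1/p$. For a random one, Lemma \ref{lemma:wick} shows that it varies only as fast as the vector $Y^{\otimes p}$, that is, on the scale $1/\sqrt p$. The test resolves angles of order $d/k$, which gives $\e\approx(d/k)^4$.

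Proposition \ref{prop:lower} does not require the test functions to be polynomials. It therefore applies to a much larger class of tests, namely the projections of free spectrahedra \cite{HKM}.

\begin{definition}
A \emph{spectator relaxation} of size $D$ consists of a subspace $\mathcal V\subset M_D$ closed under adjoints and a completely positive map $\pi:M_D\to M_d$, such that every pure state on $\B$ equals $\pi(Q)$ for some positive $Q\in\mathcal V$. For each $n$, its accepted set $K_n\supset\mathcal S$ consists of the states $(\id\otimes\pi)(Z)$ with $Z\in M_n\otimes\mathcal V$ and $Z\geq0$.
\end{definition}

This covers every criterion given by finitely many positive maps on $\B$, all versions of extendibility on $\B$, and their finite intersections. The test $\mathcal B_k$ has size $\delta_k$. For $\DPS$, one takes the direct sum of the $k+1$ partial transposes of the extension, which gives
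\begin{equation}\label{eq:size}
D=\sum_{j=0}^k\delta_j\delta_{k-j}=\binom{k+2d-1}{k}\leq\left(\frac{2k}d\right)^{2d}.
\end{equation}

\begin{theorem}\label{th:optimal}
Let $d\geq21$. Every spectator relaxation of size $D$ satisfies
\[ \liminf_{n\to\infty}\Delta(K_n)\geq cD^{-2/(d-11)} . \]
Consequently, if $Cd\leq k\leq e^d$ and $D$ is at most the size of $\DPS$, then $\Delta(K_n)\geq c\,\Delta(\DPS)$ for all $n$ large enough.
\end{theorem}

\begin{proof}
Let $b=0$. Let $Q(y)$ be the positive element of $\mathcal V$ of least Hilbert--Schmidt norm with $\pi(Q(y))=Y$. This map is semialgebraic, hence measurable. Choose a set $\mathcal Y_1$ of measure $|\mathcal Y_1|\geq1/2$ on which it is bounded, and let $S=\int_{\mathcal Y_1}Q\dd y$. For almost every $y\in\mathcal Y_1$, the matrix $Q(y)$ is supported on the range of $S$, so we may set $Q'=S^{-1/2}QS^{-1/2}$. Since $\int_{\mathcal Y_1}\tr Q'\dd y\leq D$, the set $\mathcal Y_2=\{y\in\mathcal Y_1:\tr Q'(y)\leq4D\}$ has measure at least $1/4$.

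Take $r=\lceil Ad\rceil$ in \eqref{eq:Phi}, with $A=A_0D^{1/(d-11)}$, and let $\eta=300\,r^3e^d\sqrt D\,(d/r)^{(d-1)/2}$. Apply Proposition \ref{prop:lower} to $Q'\mathbf 1_{\mathcal Y_2}$, then Lemma \ref{lemma:strong}, and conjugate by $S^{1/2}$. For $n$ large enough we get
\[ Z=\int_{\mathcal Y_2}\Phi(X_n(Y))\otimes Q(y)\dd y+2\eta\,\Id\otimes S\geq0 . \]
The normalized image of $Z$ under $\id\otimes\pi$ lies in $K_n$. The expectation of $X_n$ in this state tends to
\[ \frac{x|\mathcal Y_2|}{|\mathcal Y_2|+2\eta|\mathcal Y_1|}\geq\frac{2+\e}{1+8\eta}. \]
Now $\e\geq1/(16A^2)$, and $\eta/\e\leq C^d\sqrt DA^{5-(d-1)/2}=C^dA_0^{-(d-11)/2}$. This is at most $1/100$ for a large universal $A_0$. The limit is then at least $2+\e/2$, which proves the first claim.

For the second, \eqref{eq:size} and $k\leq e^d$ give $D^{-2/(d-11)}\geq(d/2k)^{4+44/(d-11)}\geq c(d/k)^4$. Compare with Theorem \ref{th:width}(i).
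\end{proof}

\section{Entanglement detection for random-induced states}\label{section:states}

\subsection{Strategy}
A random state on $\A\otimes\B$ induced by an environment $\C^s$ has the law of $\rho=W/\tr W$ (see \cite{ASY}). We assume that $s\geq n$ and
\begin{equation}\label{eq:theta}
\frac{4s}{nd^2}\underset{n\to\infty}{\longrightarrow}\theta\in(0,\infty),\qquad\text{so that}\qquad b=\frac2{d\sqrt\theta}\leq1\quad\text{and}\quad\rho\propto\Id+bX_n .
\end{equation}
To show that $\rho$ is rejected, we use it as its own witness, as in \cite{Lancien} (for free witnesses in this regime, see also \cite{CHN}). By Lemma \ref{lemma:strong}, $\tr(X_n\rho)\to bd$. Hence, almost surely,
\begin{equation}\label{eq:witness}
\limsup_{n\to\infty}h_K(X_n)<bd\ \Longrightarrow\ \rho\notin K\text{ for $n$ large enough}.
\end{equation}
To show that $\rho$ is accepted, we need an extension whose marginal is exactly $\rho$. We get one by correcting the low-degree part of the previous construction.

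\subsection{Correcting the marginal}

\begin{proposition}\label{prop:marginal}
Let $f=\sum_jf_jP_j$ be a real polynomial with $f_0=1$ and $2\leq f_1\leq4$, let $\eta\geq0$, and set
\[ \zeta=\eta+\frac{13}{\sqrt d}+\sum_{j\geq2}|f_j|(2j+1)\sqrt{\frac{2jd}{\delta_j}} . \]
Assume that $\sqrt\theta\geq(2/f_1)(1+1/d)(1+\zeta)$. Then, almost surely, the following holds for $n$ large enough. If $f(X_n(Y))+\eta\,\Id$ is positive to order $k$, then $\rho\in\DPS$. If it is pointwise positive, then $\rho\in\mathcal S$.
\end{proposition}

\begin{proof}
By \eqref{eq:weights} in Appendix \ref{appendix:harmonic},
\[ \|\Pi_1[Y^{\otimes j}]\|^2=\frac1{\delta_j}\Big(1+\frac{(d^2-1)j}{j+d}\Big)\leq\frac{2jd}{\delta_j}. \]
Also $\|X(\Id)\|\leq3\sqrt d$. So by Lemmas \ref{lemma:wick} and \ref{lemma:strong}, the function
\[ \mu(y)=f(X_n(Y))-\sum_{j\geq2}f_j\,\Pi_1\big[P_j(X_n(Y))\big]-\frac{f_1}{d+1}X_n(\Id)+\zeta\,\Id \]
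eventually dominates $f(X_n(Y))+\eta\,\Id$ for all $y$. It therefore inherits its positivity. The integral of $\mu\otimes Y$ depends only on
\[ \Pi_1\mu=(1+\zeta)\,\Id+f_1X_n(Y)-\frac{f_1}{d+1}X_n(\Id). \]
For every $M$ one has $d\int M(Y)\otimes Y\dd y=(M+M(\Id)\otimes\Id)/(d+1)$. Hence
\[ d\int\mu(y)\otimes Y\dd y=(1+\zeta)\,\Id+\frac{f_1}{d+1}X_n . \]
This operator lies in the cone generated by $\DPS$, by Lemma \ref{lemma:duality}(ii), or by $\mathcal S$ in the pointwise case. The assumption on $\theta$ reads $b\leq f_1/((d+1)(1+\zeta))$. So adding a non-negative multiple of $\Id$ gives a positive multiple of $\Id+bX_n$.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:states}
There are universal constants $c,C>0$ with the following property. Fix $d$ and $k$ with $Cd\leq k\leq cd^{9/8}$, and let $s\geq n$ satisfy \eqref{eq:theta}. Then, with probability tending to $1$ as $n\to\infty$:
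\begin{enumerate}
\item[(i)] if $\theta\leq1-C(d/k)^4$, then $\rho\notin\DPS$;
\item[(ii)] if $\theta\geq1-c(d/k)^4$, then $\rho\in\DPS$;
\item[(iii)] $\rho$ is entangled if $\theta\leq1-2/d$, and separable if $\theta\geq1+C/\sqrt d$.
\end{enumerate}
\end{theorem}

In this range $(d/k)^4\geq c^{-4}d^{-1/2}$. So the values of $\theta$ for which $\rho$ is entangled but accepted contain an interval of length of order $(d/k)^4$, and are contained in another. The range includes $k=\alpha d$ for any fixed $\alpha\geq C$ and all large $d$.

\begin{proof}
The hypothesis forces $d\geq21$ and $\varkappa\leq2$. By Propositions \ref{prop:Xi} and \ref{prop:upper}, criterion \eqref{eq:witness} applies to $\DPS$ when $b(d-1)>2+64/p^2$. This holds for $\theta\leq1-C(d/k)^4$, which gives (i). It applies to $\mathcal S$ when $b(d-1)>2$, that is, when $\theta<(1-1/d)^2$. This gives the first half of (iii).

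For the other claims, note that for $j\geq3$ we have $\delta_j/\delta_3\geq\prod_{i=4}^j(1+20/i)\geq cj^{20}$. Since $\delta_2\geq d^2/2$ and $\delta_3\geq d^3/6$, the sum in Proposition \ref{prop:marginal} is at most $C/\sqrt d$ as soon as
\begin{equation}\label{eq:coeff}
|f_2|\leq C\qquad\text{and}\qquad|f_j|\leq(2j+1)\,\delta_j^{1/8}\quad\text{for }j\geq3 .
\end{equation}

The support of $\nu_b$ extends beyond $2$, so there is a real polynomial $q$ with $\int q^2\dd\nu_b=1$ and $\int tq^2\dd\nu_b\geq2$. Take $f=q^2$ and $\eta=0$. Then $|f_j|\leq2j+1$ by \eqref{eq:growth}, and Proposition \ref{prop:marginal} gives the second half of (iii).

For (ii), take $f=\Phi$ and $\eta$ as in Corollary \ref{cor:order}, with $A$ a large universal constant. As $r\leq2Ad^2$, we have $\eta\leq C^dA^{3-(d-1)/2}\leq d^{-1/2}$. The function $j\mapsto\ln\delta_j$ is concave and vanishes at $0$, and $\ln\delta_{2r}\geq(d-1)\ln(2r/d)\geq8d$. Hence $e^{j\sqrt\e}=e^{jd/2r}\leq\delta_j^{1/8}$ for $j\leq2r$. By \eqref{eq:growth}, the coefficients $f_j=P_j(x)$ satisfy \eqref{eq:coeff}. Since $f_1=x\geq2+\e$, we get $\rho\in\DPS$ whenever
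\[ \theta\geq\frac{1+C/\sqrt d}{(1+\e/2)^2}. \]
Here $\e\geq(d/k)^4/(16A^2)$. If $k\leq cd^{9/8}$ with $c$ small enough, the right-hand side is at most $1-\e/2$.
\end{proof}

\section{Miscellaneous questions}\label{section:misc}

\subsection{How unbalanced does the system have to be?}
Theorem \ref{th:width}(i) allows $n$, $d$ and $k$ to grow proportionally. Our lower bounds, however, pass through the limit $n\to\infty$, and we have not estimated how large $n$ must be for them to hold. None of our results covers the case $n=d$.

\subsection{What happens for small $d$?}
The condition $d\geq21$ was not optimized, but the method needs some condition of this kind: the decay of $1/\delta_r$ has to overcome the polynomial growth of $P_j$ at the edge. We do not know whether the exponent is still $4$ when $\B$ is a qubit or a qutrit. It may be larger.

\subsection{Is Bose symmetry needed?}
In \cite[Section 4]{Lancien} the PPT extension is only required to be permutation invariant. The resulting set contains $\DPS$, so our lower bounds apply to it. Our upper bounds do not. In large enough dimensions its worst-case rate is only $1/k$ \cite{ZB}, and we leave its typical rate open.

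\appendix

\section{Harmonic analysis on projective space: proof of Lemma \ref{lemma:kernel}}\label{appendix:harmonic}

We use the following standard facts (see e.g.~\cite{Folland}). The spaces $H_m=V_m\ominus V_{m-1}$ are inequivalent irreducible representations of the unitary group. For $z$ uniform, $u=1-|\langle y,z\rangle|^2$ has density $(d-1)u^{d-2}$ on $[0,1]$. Let $\phi_m$ be the corresponding Jacobi polynomials, normalized by $\phi_m(0)=1$. They satisfy $|\phi_m|\leq1$ on $[0,1]$, and
\begin{equation}\label{eq:ode}
u(1-u)\phi_m''+(d-1-du)\phi_m'+e_m\phi_m=0,\qquad e_m=m(m+d-1).
\end{equation}
The projection onto $H_m$ has kernel $(\dim H_m)\phi_m(u)$, and a kernel $\kappa(u)$ acts on $H_m$ as the scalar $\E[\kappa(u)\phi_m(u)]$.

\subsection{The harmonic content of $Y^{\otimes j}$}
The Gram kernel of the vectors $Y^{\otimes j}$ is $(1-u)^j$. Their components along the spaces $H_m$ are therefore pointwise orthogonal, with squared norms
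\begin{equation}\label{eq:weights}
w_{j,m}=(\dim H_m)\E\big[(1-u)^j\phi_m(u)\big]=\frac{\dim H_m}{\delta_j}\prod_{i=0}^{m-1}\frac{j-i}{j+d+i},\qquad\sum_{m=0}^jw_{j,m}=1 .
\end{equation}
The product comes from Rodrigues' formula and $m$ integrations by parts. We claim that
\begin{equation}\label{eq:expmoment}
\sum_mw_{j,m}\exp\Big(\frac{e_m}{8p}\Big)\leq2^d\qquad\text{for all }j\leq p .
\end{equation}
If $j\leq d$, this follows from $e_m\leq2jd$. If $j>d$, then for $0\leq i<j$,
\[ \frac{(2j-i)(j+d+i)}{(2j+d+i)(j-i)}=1+\frac{j(d+2i)}{(2j+d+i)(j-i)}\geq1+\frac{d+2i}{4j}\geq\exp\Big(\frac{d+2i}{8j}\Big). \]
We have $\sum_{i<m}(d+2i)=e_m$ and $\delta_{2j}\leq2^d\delta_j$. Hence $w_{j,m}\exp(e_m/8j)\leq2^dw_{2j,m}$, and summing over $m$ gives \eqref{eq:expmoment}.

Since $L\geq k/1000$, we have $L^2/8p\geq1250\,d(d+\ln k)$. So $|\id-\Pi_L|^2\leq2^d\exp(-L^2/8p)\leq k^{-200d}$.

\subsection{The kernel}
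Let $J=\lfloor k/2d\rfloor\geq k/3d$ and write $u=\sin^2\vartheta$. Consider the Jackson-type polynomial $g_0(u)=(\sin J\vartheta/\sin\vartheta)^{2d}$, of degree $d(J-1)\leq\lfloor k/2\rfloor$. Let $g$ be its multiple with $\E g^2=1$, so that $\mathsf K$ fixes the constants.

For $u\leq J^{-2}$ we have $g_0\geq(2J/\pi)^{2d}$, hence $\E g_0^2\geq(2/\pi)^{4d}J^{2d+2}$. Everywhere, $g_0^2\leq u^{-2d}$. With $u_0=50/J^2\leq450d^2/k^2$, we obtain
\begin{equation}\label{eq:tail}
\E\big[g^2\mathbf 1_{u>u_0}\big]\leq(\pi/2)^{4d}\,50^{-d-1}\leq e^{-2d}/50 .
\end{equation}

Let $1\leq m\leq2L$. Then $e_m\leq k^2/45000$, so that $e_mu_0\leq d^2/100$. Also $u_0\leq1/4$. All zeros of $\phi_m$ lie in $(0,1)$. So $\psi=-\phi_m'/\phi_m$ increases from $e_m/(d-1)$ at $u=0$ to $+\infty$ at the first zero, and $\phi_m''/\phi_m=\psi^2-\psi'\leq\psi^2$. For $u\leq u_0$ before the first zero, \eqref{eq:ode} thus gives
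\[ 0\leq u\psi^2-\frac d4\psi+e_m . \]
This inequality fails when $\psi=8e_m/d$. Consequently $\phi_m$ has no zero in $[0,u_0]$, and on this interval $\psi<8e_m/d$. It follows that $\phi_m\geq\exp(-8e_mu_0/d)\geq e^{-d}$ there. By \eqref{eq:tail}, the eigenvalue $\lambda_m$ of $\mathsf K$ on $H_m$ satisfies
\[ \lambda_m\geq\frac12\exp\Big(-\frac{3600\,d\,e_m}{k^2}\Big)\geq\frac12e^{-d}. \]

The projection onto $H_m$ has norm at most $\dim H_m$ for the supremum norm. So on functions of degree at most $2L$, the operator $\mathsf K^{-1}$ has norm at most $2e^d\delta_{2L}^2\leq k^{3d}$. Finally, $7200d/k^2\leq1/(8pd)$. By Jensen's inequality and \eqref{eq:expmoment},
\[ |\mathsf K^{-1}\Pi_L|^2=\max_{j\leq p}\sum_{m\leq L}\frac{w_{j,m}}{\lambda_m^2}\leq4\,(2^d)^{1/d}=8 . \]
This completes the proof of Lemma \ref{lemma:kernel}.

\section{A moment comparison for finite GUE matrices: end of the proof of Proposition \ref{prop:Xi}}\label{appendix:finite}

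Let $b=0$, so that $P_j(t)=\sum_i(-1)^i\binom{j-i}it^{j-2i}$. We replace Lemma \ref{lemma:wick} by a comparison with a single GUE matrix. It rests on the classical fact that Chebyshev polynomials remove backtracking terms from moment expansions (see e.g.~\cite{FS}).

\begin{lemma}\label{lemma:comparison}
For $T$ as in \eqref{eq:Xi}, $j\leq p$, any integer $N\geq1$ and any unit vectors $y,z$,
\[ \E\tr\Big[\big(T[P_j(X_n(Y))](z)\big)^{2N}\Big]\leq|T|^{2N}\,\E\tr\big[P_j(X_n(Y))^{2N}\big]. \]
\end{lemma}

\begin{proof}
Split $2Nj$ positions into $2N$ consecutive blocks of length $j$, and let $i(\alpha)$ be the block of position $\alpha$. The genus expansion \cite[Lecture 22]{NS} expresses $\E\tr\prod_iX_n(Y_i)^j$ as
\begin{equation}\label{eq:genus}
\sum_\gamma n^{1-2\,\mathrm{genus}(\gamma)}\prod_{\{\alpha,\beta\}\in\gamma}\tr\big(Y_{i(\alpha)}Y_{i(\beta)}\big),
\end{equation}
where $\gamma$ runs over all pairings. Call a pair \emph{short} if it joins two neighbours in the same block. Deleting a short pair changes neither the genus nor the product, since $\tr Y^2=1$. A block contains $\binom{j-i}i$ sets of $i$ disjoint short pairs. By inclusion--exclusion, $\E\tr\prod_iP_j(X_n(Y_i))$ is therefore the sum \eqref{eq:genus} restricted to the pairings without short pairs. Taking all $Y_i$ equal, we see that the weights $n^{1-2\,\mathrm{genus}(\gamma)}$ of these pairings add up to $\E\tr[P_j(X_n(Y))^{2N}]$.

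On $V_p$, we have $TF(z)=\int F\chi\dd y$ for some real function $\chi$. Integrate each $y_i$ against $\chi$. Pairs inside a block contribute a factor $1$. So the product in \eqref{eq:genus} becomes a complete contraction of the $2N$ tensors $T[Y^{\otimes j_i}](z)$, where $j_i\leq j$ counts the pairs leaving block $i$. No tensor is contracted with itself. By repeated use of the Cauchy--Schwarz inequality, the modulus of such a contraction is at most the product of the Euclidean norms, hence at most $|T|^{2N}$.
\end{proof}

Now assume $n\geq d(k/d)^7$, and let $N=\lceil d\ln(ep)+\ln n\rceil$. Since $p\leq c_0(k/d)^2$, we have $Np^3\leq n$. Let $v=\sqrt{(\|X_n(Y)\|-2)_+}$. Then $\P(v\geq t)\leq Ce^{-cnt^3}$, by \cite{LR} for $t\leq1$ and by Gaussian concentration for $t\geq1$. Using \eqref{eq:growth} and Young's inequality,
\[ \E\tr\big[P_j(X_n(Y))^{2N}\big]\leq n(2j+1)^{2N}\E e^{2Npv}\leq Cn(2j+1)^{2N}e^{C(Np)^{3/2}/\sqrt n}\leq C^N(2j+1)^{2N}. \]

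As a function of $z$, the trace on the left of Lemma \ref{lemma:comparison} is a non-negative element of $V_{2Np}$. Its supremum is thus at most $\delta_{2Np}^2$ times its mean. Moreover $\delta_{2Np}\leq(CNp/d)^d\leq C^N$, because $N\geq d\ln(ep)$. Summing over the $3(p+1)\leq C^N$ choices of $T$ and $j$ gives $\E\Xi(X_n)^{2N}\leq C^N$. Therefore $\E\Xi(X_n)^2\leq C$.

\end{document}
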